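# Optimal Communication for Federated Contextual Bandits with General Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A single learner can solve any realizable contextual bandit problem with $K$ arms, $T$ adversarial contexts and a finite reward class $\mathcal F$ at regret $O(\sqrt{KT\log|\mathcal F|})$. When the rounds are divided among $M$ agents that communicate through a server, existing guarantees for adversarial contexts need extra structure, such as linearity or a small eluder dimension. We determine, up to logarithmic factors, how many messages are needed to retain the single-learner regret without such structure. If the server may initiate contact and the contexts are arbitrary but fixed in advance, the answer is $M\log|\mathcal F|$. If the contexts are adaptive, it is $M\sqrt{T\log|\mathcal F|/(M+K)}$. If only agents may initiate contact, it is $M\sqrt{T\log|\mathcal F|/K}$ for both types of contexts, and we obtain the entire trade-off between regret and communication. Our algorithms act on the median of an outdated posterior and tolerate a constant error in that posterior. To our knowledge, these are the first matching bounds for federated bandits with general function classes and adversarial contexts.

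## 1 Introduction

In a federated contextual bandit problem, $M$ agents face a common unknown reward function and share observations through a server. Sharing everything makes them as effective as a single learner, but costs a message in every round. Sharing nothing multiplies the regret by $\sqrt M$. The central question is how little communication suffices to remove this factor.

Most existing results concern linear rewards in dimension $d$. Wang et al. [1] attain the centralized regret with $\tilde O(dM^{3/2})$ messages when the server can synchronize all agents. Li and Wang [2] allow asynchronous participation. He et al. [3] additionally require every exchange to be started by the active agent. They use $\tilde O(dM^2)$ messages and prove that $\tilde\Omega(M)$ are necessary. Later work treats finite action sets [4], linear Markov decision processes [5] and sketching [6]. Amani et al. [7] obtain optimal communication for stochastic linear contexts, and ask for optimal algorithms and lower bounds under adversarial contexts.

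Much less is known for a general class $\mathcal F$. Shi et al. [8] handle such classes when the contexts are stochastic. For adversarial contexts, known methods update their model when a measure of uncertainty has accumulated [9, 10], and they pay for the eluder dimension $d_E$ of the class [11]. In particular, [10] obtains regret $\tilde O(\sqrt{d_ET\log|\mathcal F|})$ with $\tilde O(M^2d_E)$ messages. However, $d_E$ can be of order $|\mathcal F|$. For a single learner this dependence is unnecessary, since SquareCB [12] has regret $O(\sqrt{KT\log|\mathcal F|})$ for every class. It has remained unknown whether a federation can match this guarantee with little communication.

We answer this question. The answer depends on whether the server can *push* messages to agents or agents must *pull* them, and on whether the contexts react to the agents' actions. Table 1 states the results, with $L=\log|\mathcal F|$.

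| | Oblivious contexts | Adaptive contexts |
|---|---|---|
| Push | $\tilde\Theta(ML)$ | $\tilde\Theta\big(M\sqrt{TL/(M+K)}\big)$ |
| Pull | $\tilde\Theta\big(M\sqrt{TL/K}\big)$ | $\tilde\Theta\big(M\sqrt{TL/K}\big)$ |

*Table 1: Messages needed for regret $\tilde O(\sqrt{KTL})$ in the worst case over classes, for $T\ge64M^2KL$ and $L\ge\log(KT)$. Here $M$ exceeds a polylogarithm of $T$; otherwise the agents can act alone.*

Our contributions are the following.

1) We give a push algorithm with regret $\tilde O(\sqrt{KTL})$ and $O(ML\log 2M)$ expected messages for oblivious contexts. Neither bound involves the eluder dimension, and the message bound does not depend on $T$ or $K$.

2) We give algorithms for adaptive contexts and for the pull model. All three algorithms rest on one lemma about the median of an approximate posterior.

3) We prove matching lower bounds. In particular, the logarithmic communication that [3] achieves for linear rewards is impossible for general classes in the same communication model.

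Throughout, the order in which agents participate is arbitrary and unknown, but fixed in advance. As in [3, 5], we count messages and do not restrict their length. Our algorithms store a distribution on $\mathcal F$, and we make no claim of computational efficiency.

## 2 Methodology

**Notations.** We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$, and we use $\mathrm{TV}$ for total variation distance. Logarithms are natural unless a base is shown. The notation $O(\cdot)$ hides absolute constants, and a tilde also hides powers of $\log T$.

Let $\mathcal F$ be a known finite class of functions $\mathcal X\times[K]\to[0,1]$, where $K\ge2$, and let $L\ge\max\{1,\log|\mathcal F|\}$. In round $t\in[T]$, agent $m_t\in[M]$ sees a context $x_t$, chooses an arm $a_t$ and receives a reward $y_t$. No other party observes this round. We write $z_t=(x_t,a_t)$.

**Assumption 2.1.** Rewards lie in $[0,1]$. There is $f^*\in\mathcal F$ such that the conditional mean of $y_t$, given everything determined before it, is $f^*(z_t)$. The schedule $m_1,\dots,m_T$ is fixed in advance, and $T\ge2MKL$.

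The contexts are *oblivious* if they are fixed in advance, and *adaptive* if $x_t$ may depend on earlier rounds. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_a f^*(x_t,a)-f^*(z_t)\Big).$$

A *message* is one transmission between the server and one agent, so a broadcast costs $M$ messages. Messages are exchanged at the end of a round and arrive without delay. In the *push model*, the server may contact any agent, as in [1, 2]. In the *pull model* of [3, 5], only the active agent may send a message, and the server may reply only to that agent. Our algorithms use neither a shared clock nor shared randomness. Our lower bounds allow both.

### 2.1 Posterior Medians with Bounded Inference Error

Set
$$\ell=\log(12MT^3),\qquad \eta=\frac1{100\ell},\qquad \gamma=\sqrt{KT/L}.$$
The server holds a distribution $w$ on $\mathcal F$, initially uniform. For a set $S$ of rounds, define the tempered posterior
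$$w^S(f)\propto w(f)\exp\Big(-\eta\sum_{t\in S}(f(z_t)-y_t)^2\Big).$$
We call $S$ *quiet* if $\mathrm{TV}(w^S,w)\le1/6$.

Each algorithm runs in *epochs*, during which $w$ is fixed. It monitors certain sets of rounds from the current epoch, and ends the epoch as soon as one of them is not quiet. The server then replaces $w$ by $w^A$, where the *update set* $A$ contains every monitored set.

Agents choose arms by inverse gap weighting [13, 12]. Let $\hat f(x,a)$ be the lower median of $f(x,a)$ under $f\sim w$. Given a context $x$, let $\hat a$ be the first maximizer of $\hat f(x,\cdot)$, and let $g(a)=\hat f(x,\hat a)-\hat f(x,a)$. For an exploration multiplier $u\ge1$, define
$$p^u(a)=\frac1{2K+\gamma g(a)/u}\quad(a\ne\hat a),\qquad p^u(\hat a)=1-\sum_{a\ne\hat a}p^u(a)\ge\frac12. \tag{1}$$

### 2.2 Scout: Push Communication with Oblivious Contexts

An inaccurate posterior may cost each agent too little for that agent to notice, while the total cost is large. Scout concentrates the evidence by letting a few random agents explore much more than the rest.

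Let $\bar J=\lceil\log_2M\rceil$ and $n_0=T/L=\gamma^2/K$. At the start of each epoch, agent $m$ independently draws a level $J_m\in\{0,\dots,\bar J\}$ with $\mathbb P(J_m\ge j)=2^{-j}$. It plays (1) with $u=2^{J_m}$. It uploads its new observations after every $\lceil n_0/(M2^{J_m})\rceil$ of its rounds in the epoch.

Each agent monitors the set of all its own rounds in the epoch. The server monitors the set of uploaded rounds, and also ends the epoch once this set has at least $n_0$ elements. When an epoch ends, the server collects all its rounds, uses them as $A$, and broadcasts $w^A$.

### 2.3 Express and Poll: Adaptive Contexts and Pull Communication

*Express* is a push algorithm for $K\le M$. All agents use $u=1$ and upload after every $b=\lceil\gamma/\sqrt{MK}\rceil$ of their rounds in the epoch. Let $\epsilon_0=\sqrt{K/M}$ and $p_0=1/(\gamma\epsilon_0)$. Before seeing $y_t$, the agent marks round $t$ with probability $\min\{1,p_0/p^1(a_t)\}$. A marked round is reported immediately, and is also included in its periodic upload. The server separately monitors the periodically uploaded rounds and the marked rounds. When an epoch ends, it collects, updates and broadcasts as in Scout.

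*Poll* is a pull algorithm with a block length $b$. Each agent uses $u=1$ and the last distribution it downloaded. After every $b$ of its rounds, it uploads that block. The server keeps the block only if it was played with the current version of $w$. The rounds kept in the current epoch form both the only monitored set and the update set $A$. After any update, the server replies with its current distribution.

Pseudocode is given in Appendix B.

## 3 Regret and Communication Analysis

Section 3.1 analyzes Scout, Section 3.2 analyzes Express and Poll, and Section 3.3 gives the lower bounds. Assumption 2.1 holds throughout. All proofs are in Appendix A.

### 3.1 Finite-Time Bounds for Scout

**Theorem 3.1 (Push, oblivious contexts).** For every class, schedule and oblivious context sequence, Scout satisfies
$$\mathbb E R(T)=O\big(\sqrt{KTL}\,\log^2T\,\log^2(2M)\big),$$
and it sends $O(ML\log 2M)$ messages in expectation.

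Compared with $\tilde O(M^2d_E)$ messages, this saves a factor of $M$ and replaces $d_E$ by a quantity that can be exponentially smaller.

The theorem extends to infinite classes. Replace each reward by a Bernoulli variable with that mean, and run Scout on a sup-norm cover of radius $T^{-2}$. The runs under $f^*$ and under its nearest cover element can be coupled to agree with probability at least $1-1/T$. Hence both bounds hold with $L$ equal to the logarithm of the size of the cover. For example, bounded $s$-sparse linear rewards in dimension $d$ need only $\tilde O(Ms\log 2d)$ messages, with no distributional assumption on the contexts.

### 3.2 Finite-Time Bounds for Express and Poll

**Theorem 3.2 (Pull).** For every budget $1\le C\le T$, there is a pull algorithm that sends at most $C$ messages and, even for adaptive contexts, satisfies
$$\mathbb E R(T)=O\Big(\min\Big\{\sqrt{MKTL}\,\log T,\ \ \sqrt{KTL}\,\log T+\frac{MTL}{C}\Big\}\Big).$$

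**Theorem 3.3 (Push, adaptive contexts).** There is a push algorithm that, for adaptive contexts, has $\mathbb ER(T)=O(\sqrt{KTL}\log T)$ and sends $O\big(M\sqrt{TL/(M+K)}\big)$ messages in expectation.

**Outline of Proof Techniques.** We use $\log w(f^*)$ as a potential. If the median has a large cumulative error on a set $S$, then so do functions carrying a third of the mass of $w$. This is a real-valued form of the halving argument [14]. If $S$ is quiet, these functions retain constant mass under $w^S$. The fact that a bounded inference error preserves constant posterior probabilities, and hence regret rates, was used for Bayesian bandits in [15, 16]. Here it forces the weight of $f^*$ to grow exponentially in the error of the median. If $S$ is not quiet, that weight grows by a constant factor. Thus one potential controls both the error and the number of epochs (Lemma A.2).

For Scout, we must also control the regret on rounds that the server has not received. We show that the total regret is reflected in the error on a single monitored set (Lemma A.4). Geometric sampling levels of this kind come from streaming algorithms [17, 18]. Synchronizing when a local model diverges appears in distributed online prediction [19].

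### 3.3 Negative Results

In this section, let $L\ge\log(KT)$ and $G=\lfloor L/\log(KT)\rfloor$, and let $c>0$ be an absolute constant. An algorithm has *budget* $C$ if it sends at most $C$ messages in expectation on every instance.

Each theorem asserts that there is a class with $\log|\mathcal F|\le L$ for which every algorithm of the stated type suffers the stated regret on some instance.

**Theorem 3.4 (Push, oblivious contexts).** If $C\le MG/4$, then push algorithms with budget $C$ have $\mathbb ER(T)\ge c\sqrt{MKTG}$.

**Theorem 3.5 (Pull, oblivious contexts).** If $1\le C\le T/8$, then pull algorithms with budget $C$ have
$$\mathbb ER(T)\ge c\min\Big\{\sqrt{MKTG},\ \ \sqrt{KTG}+\frac{MTG}{C}\Big\}.$$

**Theorem 3.6 (Push, adaptive contexts).** Let $1\le\rho\le\sqrt M/20$. If
$$C\le\frac{c\,M}{\rho^3\log T}\sqrt{\frac{TG}{M+K}},$$
then push algorithms with budget $C$ have $\mathbb ER(T)\ge c\rho\sqrt{KTG}$, even under the round-robin schedule.

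Since $G=\Theta(L/\log T)$, Theorems 3.2 and 3.5 match at every budget $1\le C\le T/8$, up to logarithms. Theorem 3.4 matches Theorem 3.1. Theorem 3.6, with polylogarithmic $\rho$, matches Theorem 3.3. This establishes Table 1.

The two polynomial lower bounds have different causes. In the pull model, agents must keep asking whether someone else has made a discovery, even though discoveries are rare. With adaptive contexts, the environment can prevent any one agent from gathering enough evidence, so inconclusive observations must be pooled.

## 4 Conclusions

We have determined the number of messages needed to attain the single-learner regret with a general reward class and adversarial contexts, up to logarithmic factors. In the worst case over classes, logarithmic communication requires both server-initiated contact and oblivious contexts, and together they suffice. Our upper bounds do not cover adaptively chosen schedules. That extension, short messages, and implementations through regression oracles remain open.

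## References

[1] Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. ICLR, 2020.

[2] C. Li, H. Wang. Asynchronous upper confidence bound algorithms for federated linear bandits. AISTATS, 2022.

[3] J. He, T. Wang, Y. Min, Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. NeurIPS, 2022.

[4] L. Fan, R. Zhou, C. Tian, C. Shen. Federated linear bandits with finite adversarial actions. NeurIPS, 2023.

[5] Y. Min, J. He, T. Wang, Q. Gu. Cooperative multi-agent reinforcement learning: Asynchronous communication and linear function approximation. ICML, 2023.

[6] H. Yang, H. Xie, X. Liu, D. Lian. Scaling federated linear contextual bandits via sketching. arXiv:2605.00500, 2026.

[7] S. Amani, T. Lattimore, A. György, L. F. Yang. Distributed contextual linear bandits with minimax optimal communication cost. ICML, 2023.

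[8] C. Shi, R. Zhou, K. Yang, C. Shen. Harnessing the power of federated learning in federated contextual bandits. TMLR, 2024.

[9] D. Kong, R. Salakhutdinov, R. Wang, L. F. Yang. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203, 2021.

[10] Asynchronous multi-agent reinforcement learning with general function approximation. OpenReview manuscript, 2024.

[11] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[12] D. J. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[13] N. Abe, P. M. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning, 1988.

[15] Z. Huang, H. Lam, A. Meisami, H. Zhang. Optimal regret is achievable with bounded approximate inference error: An enhanced Bayesian upper confidence bound framework. NeurIPS, 2023.

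[16] Z. Huang, H. Lam, H. Zhang. Bayesian bandit algorithms with approximate inference in stochastic linear bandits. arXiv:2406.14071, 2024.

[17] P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC, 2005.

[18] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.

[19] M. Kamp, M. Boley, D. Keren, A. Schuster, I. Sharfman. Communication-efficient distributed online prediction by dynamic model synchronization. ECML PKDD, 2014.

[20] D. J. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT, 2021.

[21] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.

[22] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

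## Appendix A Proof

### A.1 Preparatory Results

The results of this subsection apply to all three algorithms. Let $w_\nu$ be the server's distribution in epoch $\nu$, and define the progress
$$\Phi_\nu=\log\frac{w_{\nu+1}(f^*)}{w_\nu(f^*)}.$$
For the last epoch, we define $w_{\nu+1}$ by performing the update after round $T$. Telescoping gives $\sum_\nu\Phi_\nu\le L$.

For $t$ in epoch $\nu$, let $\delta_t(a)=\hat f(x_t,a)-f^*(x_t,a)$, where $\hat f$ is the median under $w_\nu$. Let $\mathcal G_t$ be the full history up to and including $x_t$, including any levels already drawn.

Fix an epoch index $\nu$, a time $s$, and one of the sets that the algorithm maintains, either a monitored set or $A$. Put $\chi_t=1$ if $t\le s$ lies in epoch $\nu$ and would belong to that set at the end of round $s$, were the epoch to last that long. Otherwise put $\chi_t=0$.

Since the schedule is fixed, $\chi_t$ is determined before $y_t$ is drawn. Except for the marked set of Express, it is also $\mathcal G_t$-measurable. When $s$ lies in epoch $\nu$, the set at time $s$ is exactly $S=\{t:\chi_t=1\}$. Define
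$$H_S(f)=\sum_{t\in S}(f-f^*)^2(z_t),\qquad X_S(f)=\sum_{t\in S}\big[(f(z_t)-y_t)^2-(f^*(z_t)-y_t)^2\big],$$
$$\mathrm{Err}(S)=\sum_{t\in S}\delta_t(a_t)^2,\qquad V(S)=\sum_t\mathbb E\big[\chi_t\delta_t(a_t)^2\mid\mathcal G_t\big].$$
Finally, let $D_S=(|X_S-H_S|-H_S/2)_+$, so that
$$\tfrac12H_S-D_S\le X_S\le\tfrac32H_S+D_S. \tag{2}$$
Within an epoch, $\mathbb E_w$ denotes the average over $f\sim w=w_\nu$.

**Lemma A.1.** There is an event $\mathcal E$ of probability at least $1-1/T$ on which all these sets satisfy
$$\mathbb E_we^{\theta D_S}\le e^{\theta\ell}\quad\text{for all }\theta\in[0,1],\qquad V(S)\le2\,\mathrm{Err}(S)+2\ell. \tag{3}$$

*Proof.* Condition on the history at the start of the epoch. With $\xi_t=y_t-f^*(z_t)$, we have
$$X_S-H_S=-2\sum_t\chi_t\,(f-f^*)(z_t)\,\xi_t.$$
Each $\xi_t$ is conditionally centered and lies in an interval of length one. Applying Hoeffding's lemma successively gives $\mathbb E\exp(\pm(X_S-H_S)-H_S/2)\le1$ for each $f$. Hence $\mathbb E\,\mathbb E_we^{D_S}\le3$. By Markov's inequality, $\mathbb E_we^{D_S}\le e^\ell$ except with probability $3e^{-\ell}$. Jensen's inequality extends this to $\theta\in[0,1]$.

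A random variable $Y\in[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Applying this successively gives $\mathbb E\exp(V(S)/2-\mathrm{Err}(S))\le1$. So the second inequality in (3) fails with probability at most $e^{-\ell}$.

There are at most $(M+2)T^2\le3MT^2$ choices of $\nu$, $s$ and the set. A union bound gives failure probability at most $12MT^2e^{-\ell}=1/T$. ∎

**Lemma A.2 (Progress).** On $\mathcal E$, the following hold for every epoch $\nu$.

1) $\Phi_\nu\ge-1/100$.

2) If a monitored set is not quiet at the end of the epoch, then $\Phi_\nu\ge1/25$.

3) If a monitored set $S$ is quiet at some time in the epoch, then at that time $V(S)\le4800\,\ell\,(\Phi_\nu+1)$.

Consequently, on $\mathcal E$ there are at most $28L$ epochs, and $\sum_\nu(\Phi_\nu+1)\le29L$.

*Proof.* Let $Z_S=\mathbb E_we^{-\eta X_S}$. Then $w^S=we^{-\eta X_S}/Z_S$. Since $X_A(f^*)=0$, we have $\Phi_\nu=-\log Z_A$.

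1) By (2) and (3), $Z_A\le\mathbb E_we^{\eta D_A}\le e^{1/100}$.

2) Let $S$ be the set that is not quiet. Put $\varphi=e^{-\eta X_S}$ and $\kappa=e^{1/100}-1$. By the triangle inequality,
$$\mathrm{TV}(w^S,w)\le\tfrac12\big(|1-Z_S|+\mathbb E_w|\varphi-1|\big)\le\mathbb E_w|\varphi-1|.$$
By (2),
$$|\varphi-1|\le(e^{\eta D_S}-1)+(1-e^{-3\eta H_S/2})\le(e^{\eta D_S}-1)+3(1-e^{-\eta H_S/2}).$$
Therefore $1/6<\kappa+3(1-\mathbb E_we^{-\eta H_S/2})$. Since $H_A\ge H_S$, we obtain
$$Z_A\le\mathbb E_we^{-\eta H_S/2+\eta D_A}\le\mathbb E_we^{-\eta H_S/2}+\kappa\le1-\frac1{18}+\frac{4\kappa}3\le e^{-1/25}.$$

3) Let $B=\{f:H_S(f)\ge\mathrm{Err}(S)/4\}$. We first show that $w(B)\ge1/3$. This is trivial if $\mathrm{Err}(S)=0$. Otherwise, consider
$$W(f)=\sum_{t\in S}\delta_t(a_t)^2\,\mathbf 1\{|f-f^*|(z_t)\ge|\delta_t(a_t)|\}.$$
Since $\hat f(z_t)$ is a median, each indicator has $w$-mean at least $1/2$. Thus $0\le W\le\mathrm{Err}(S)$ and $\mathbb E_wW\ge\mathrm{Err}(S)/2$. These imply $w(W\ge\mathrm{Err}(S)/4)\ge1/3$. As $H_S\ge W$, the claim follows.

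Since $S$ is quiet, $w^S(B)\ge1/6$. On the other hand, (2) and (3) give $w^S(B)\le e^{-\eta\mathrm{Err}(S)/8+\eta\ell}/Z_S$. Hence
$$Z_S\le6\,e^{-\eta\mathrm{Err}(S)/8+\eta\ell}. \tag{4}$$

Next we pass from $S$ to $A$. By (2),
$$-X_A\le-\tfrac12H_S+D_A\le-\tfrac13X_S+\tfrac13D_S+D_A.$$
Hölder's inequality and (3) yield
$$Z_A^3\le Z_S\cdot\mathbb E_we^{\eta D_S}\cdot\mathbb E_we^{3\eta D_A}\le Z_S\,e^{4\eta\ell}.$$
Together with (4), this gives $\eta\,\mathrm{Err}(S)/8\le3\Phi_\nu+\log6+0.05$. So $\mathrm{Err}(S)\le800\ell(3\Phi_\nu+2)$, and (3) gives the bound on $V(S)$.

Finally, an epoch not covered by part 2) is either the last epoch or an epoch of Scout with at least $n_0$ rounds. There are at most $L+1$ of these. Since $\sum_\nu\Phi_\nu\le L$, parts 1) and 2) leave at most $25L+(L+1)/4$ other epochs. The total is at most $28L$. ∎

The next lemma relates regret to estimation error. Fix $w$ and a context, and suppress $t$. Let $\Delta(u)$ be the expected regret of an arm drawn from $p^u$, and let $\sigma(u)=\sum_ap^u(a)\delta(a)^2$. Let $\mathcal U=\{1,2,4,\dots,2^{\bar J}\}$.

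**Lemma A.3.** 1) There is $r\in[0,1]$, not depending on $u$, such that for all $u\in\mathcal U$,
$$\Delta(u)\le\frac{Ku}\gamma+2r,\qquad\sigma(u)\ge\psi_u(r):=\frac{r^2}{2K+\gamma r/u}.$$

2) $\Delta(1)\le5K/\gamma+4\gamma\sigma(1)$.

3) With $\tilde\sigma=\sum_a\min\{p^1(a),p_0\}\delta(a)^2$, we have $\Delta(1)\le3K/\gamma+2\epsilon_0+3\gamma\tilde\sigma$.

*Proof.* Let $a^*$ be an optimal arm and $v=(|\delta(a^*)|-g(a^*))_+$. The regret of arm $a$ equals $g(a)-g(a^*)-\delta(a^*)+\delta(a)$. Hence
$$\Delta(u)\le\frac{(K-1)u}\gamma+v+\sum_ap^u(a)|\delta(a)|. \tag{5}$$
Every arm satisfies $p^u(a)\ge1/(2K+\gamma g(a)/u)$, and $\psi_u$ is increasing. If $v>0$, then $|\delta(a^*)|\ge\max\{v,g(a^*)\}$. Thus, in all cases,
$$p^u(a^*)\delta(a^*)^2\ge\psi_u(v). \tag{6}$$
Considering $x\le2K/\gamma$ and $x>2K/\gamma$ separately also shows that
$$x\le2K/\gamma+2\gamma\psi_1(x)\qquad\text{for }x\ge0. \tag{7}$$

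1) Let $r$ be the largest among $v$ and those numbers $\sqrt{\sigma(u')}$, $u'\in\mathcal U$, that are at least $u'/\gamma$. The last term in (5) is at most $\sqrt{\sigma(u)}\le u/\gamma+r$. This proves the first inequality.

If $r=v$, the second inequality follows from (6). Otherwise $r=\sqrt{\sigma(u')}\ge u'/\gamma$ for some $u'$. For $u\ge u'$, (1) gives $p^u\ge p^{u'}/2$ on every arm, so $\sigma(u)\ge r^2/2\ge\psi_u(r)$. For $u<u'$, it gives $p^u\ge(u/u')p^{u'}$ on every arm, so $\sigma(u)\ge ur^2/u'\ge ur/\gamma\ge\psi_u(r)$.

2) Combine part 1) with (7) at $x=r$.

3) For arms with $p^1(a)>p_0$, use
$$|\delta(a)|\le\epsilon_0+\delta(a)^2/\epsilon_0=\epsilon_0+\gamma p_0\delta(a)^2.$$
For the other arms, use $|\delta(a)|\le1/\gamma+\gamma\delta(a)^2$. The last term in (5) is then at most $\epsilon_0+1/\gamma+\gamma\tilde\sigma$.

If $p^1(a^*)>p_0$, then $v\le|\delta(a^*)|\le\epsilon_0+\gamma\tilde\sigma$. Otherwise (6) and (7) give $v\le2K/\gamma+2\gamma\tilde\sigma$. Substituting in (5) completes the proof. ∎

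### A.2 Proofs of Results in Section 3.1

Condition on the history at the start $t_0$ of an epoch of Scout, before the levels are drawn. For $t\ge t_0$, define $r_t$ and $\sigma_t(\cdot)$ by Lemma A.3, using $x_t$ and this epoch's $w$. Since the contexts are oblivious, these quantities are now fixed.

Fix $s\ge t_0$. For $m\in[M]$, let $V_m$ be the sum of $\sigma_t(2^{J_{m_t}})$ over the rounds of agent $m$ in $[t_0,s]$. Let $V_0$ be the same sum over all rounds due to be uploaded by time $s$. If the epoch lasts until $s$, these are the values $V(S)$ of the $M+1$ monitored sets.

**Lemma A.4.** Let $h=1+\log M$. With probability at least $1-(\bar J+1)e^{-\ell}$ over the levels,
$$\sum_{t=t_0}^sr_t\le\frac{2K(s-t_0+1)}\gamma+32(\bar J+1)\,h\ell\gamma\Big(1+\max_{0\le m\le M}V_m\Big).$$

*Proof.* Rounds with $r_t<2K/\gamma$ are covered by the first term. Give every other round the type $i=\min\{\bar J,\lfloor\log_2(\gamma r_t/(2K))\rfloor\}$. By Lemma A.3, a round of type $i$ satisfies
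$$\sigma_t(2^J)\ge\frac{2^jr_t}{2\gamma}\qquad\text{whenever }j\le\min\{i,J\}. \tag{8}$$

Fix $i$. Let $R_m$ be the sum of $r_t$ over the type-$i$ rounds of agent $m$ in $[t_0,s]$, and let $R=\sum_mR_m$. Since $\sum_{k\le M}1/k\le h$, there are $k\in[M]$ and a set $\mathcal M$ of $k$ agents with $R_m\ge R/(kh)$ for all $m\in\mathcal M$. This choice does not depend on the levels.

*Case 1: $k<16\ell2^i$.* Let $j$ be the largest nonnegative integer with $2^j\le k/(8\ell)$, or zero if there is none. Then $j\le i$ and $2^j\ge k/(16\ell)$. If $j=0$, every agent has level at least $j$. Otherwise some agent in $\mathcal M$ does, except with probability $\exp(-k2^{-j})\le e^{-\ell}$. For that agent, (8) gives $V_m\ge R/(32h\ell\gamma)$.

*Case 2: $k\ge16\ell2^i$.* Since $k\le2^{\bar J}$, we have $i<\bar J$. Thus every type-$i$ round has $r_t<2^{i+2}K/\gamma$. By the Chernoff bound, at least $k2^{-i}/2$ agents in $\mathcal M$ have level at least $i$, except with probability $\exp(-k2^{-i}/8)\le e^{-\ell}$.

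Each such agent holds fewer than $n_0/(M2^i)$ unsent rounds. These contribute at most $4n_0K/(M\gamma)=4\gamma/M$ to $R_m$. By (8),
$$V_0\ge\frac{k2^{-i}}2\cdot\frac{2^i}{2\gamma}\Big(\frac R{kh}-\frac{4\gamma}M\Big)_+\ge\frac R{4h\gamma}-1.$$

In both cases, $R\le32h\ell\gamma(1+\max_mV_m)$. Summing over the $\bar J+1$ types proves the lemma. ∎

**Proof of Theorem 3.1.**

*Step 1: total exploration.* There are never more than $T$ epochs, so Lemmas A.1 and A.2 bound their expected number by $29L$. Before the last round of an epoch, fewer than $n_0$ of its rounds have been uploaded and fewer than $n_0$ are unsent. Hence an epoch has at most $3n_0$ rounds.

Let $u_t$ be the multiplier used in round $t$. The sum of $u_t$ over an epoch is at most the sum of $2^{J_{m_t}}$ over the first $\lfloor3n_0\rfloor$ rounds from its start, truncated at $T$ and evaluated with that epoch's levels. These levels are independent of the start time, and $\mathbb E2^{J_m}=1+\bar J/2$. Therefore
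$$\mathbb E\sum_{t=1}^Tu_t\le29L\cdot3n_0(1+\bar J/2)=O(T\log2M). \tag{9}$$

*Step 2: communication.* There are at most $(M/n_0)\sum_tu_t$ periodic uploads. Ending an epoch takes at most $3M+1$ messages: an alarm, the requests, the replies and the broadcast. By (9), the expected total is $O(ML\log2M)$.

*Step 3: regret.* Since $\bar J+1\le2M$, Lemma A.4 holds for all epochs and times simultaneously with probability at least $1-1/T$. Work on this event and on $\mathcal E$.

All monitored sets are quiet just before the last round of an epoch. Apply Lemma A.4 and Lemma A.2 part 3) at that time, and use $r_t\le1$ for the last round. This gives
$$\sum_{t=1}^Tr_t\le\frac{2KT}\gamma+O\big(\gamma\ell^2\log^2(2M)\big)\sum_\nu(\Phi_\nu+1)=O\big(\ell^2\log^2(2M)\sqrt{KTL}\big).$$
The excluded events add at most $2$ to $\mathbb E\sum_tr_t$. By Lemma A.3,
$$\mathbb ER(T)\le\frac K\gamma\,\mathbb E\sum_tu_t+2\,\mathbb E\sum_tr_t.$$
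The result follows from (9) and $\ell=O(\log T)$. ∎

### A.3 Proofs of Results in Section 3.2

In both proofs we bound the sum of the conditional expected regrets on $\mathcal E$. The complement of $\mathcal E$ adds at most one to the expectation.

**Proof of Theorem 3.2.** Consider an epoch of Poll. Let $S$ be the monitored set just before its last round, so that $S$ is quiet. Every round of the epoch outside $S$ lies in a block played with an older distribution, or in a block that was unfinished at that time. Each agent has at most one block of each kind. Thus at most $2Mb$ rounds of the epoch lie outside $S$.

On $S$, apply Lemma A.3 part 2) and Lemma A.2 part 3). Summing over epochs gives, for any $\gamma\ge1$,
$$\mathbb ER(T)\le\frac{5KT}\gamma+O(\gamma\ell L+MbL). \tag{10}$$
Take $b=\lceil2T/C\rceil\le3T/C$ and $\gamma=\sqrt{KT/L}$. Poll then sends at most $2T/b\le C$ messages, and (10) gives the second term of the minimum.

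For the first term, let each agent privately simulate Poll as its only agent, with $b=1$ and $\gamma=\sqrt{KT/(ML)}$. No messages are sent. By the proof of (10), an agent with $T_m$ rounds has expected regret at most $5KT_m/\gamma+O(\gamma\ell L)$. The sum over agents is $O(\ell\sqrt{MKTL})$. ∎

**Proof of Theorem 3.3.** If $K>M$, apply Theorem 3.2 with $C=M\sqrt{TL/K}$, which lies in $[1,T]$.

Suppose $K\le M$, and run Express. Let $S$ and $\tilde S$ be the uploaded and marked sets just before the last round of an epoch. Both are quiet. In round $t$, arm $a$ is both played and marked with probability $\min\{p^1(a),p_0\}$. Hence $V(\tilde S)$ is the sum of $\tilde\sigma_t$ over all rounds of the epoch except the last. At most $M(b-1)\le\gamma/\epsilon_0$ of these rounds lie outside $S$.

Apply Lemma A.3 part 2) on $S$, and part 3) to these remaining rounds. An epoch of length $n$ then contributes at most
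$$1+\frac{5Kn}\gamma+4\gamma V(S)+2\gamma+3\gamma V(\tilde S).$$
By Lemma A.2, the total is $5KT/\gamma+O(\gamma\ell L)=O(\ell\sqrt{KTL})$.

The expected number of messages is at most
$$T/b+KTp_0+O(ML)\le2\sqrt{MTL}+O(ML).$$
Since $T\ge ML$ and $K\le M$, this is $O\big(M\sqrt{TL/(M+K)}\big)$. ∎

### A.4 Proofs of Results in Section 3.3

All three proofs hide one good arm among many contexts, as in single-learner lower bounds such as those of [20].

Let $\tau=T/(GM)$, so that $\tau\ge2K\ge4$. We will choose an integer $1\le N\le\tau$ and set $q=\lfloor\tau/N\rfloor\ge\tau/(2N)$. Time is divided into $G$ *groups* of $N$ *segments*. In each segment, every agent plays $q$ rounds in round-robin order. In any leftover rounds, all arms pay zero. The context identifies the group and the segment.

One arm is *safe* and pays exactly $1/2$. The other $K-1$ arms are *risky*. A group is either *ordinary* or has one *special pair* $(i,a)$, consisting of a segment and a risky arm. There are $Q=N(K-1)$ possible pairs. The class therefore has $(1+Q)^G\le(KT)^G\le e^L$ elements.

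We draw the groups independently. Each is ordinary with probability $1/2$, and otherwise its special pair is uniform. It suffices to bound the regret under this prior. Let $C_g$ be the expected number of messages during group $g$, given that it is ordinary. Then
$$\sum_gC_g\le2C. \tag{11}$$

In the first two proofs, the contexts are oblivious and the rewards are deterministic. A risky arm pays one at the special pair and zero elsewhere.

**Proof of Theorem 3.4.** Take $N=\lceil\sqrt{\tau/(K-1)}\rceil$, so that $q\le Q$. Fix a group and an agent, and condition on all random seeds and all earlier groups. Consider how the agent would play through this group if the group were ordinary and the agent were cut off from the server. Let $\beta$ be the fraction of the $Q$ pairs that it would try. Let $\iota$ indicate that it actually sends or receives a message during the group.

If the group is ordinary and $\iota=0$, the agent's regret in the group is at least $\beta Q/2\ge\beta q/2$. If the special pair is one it would not try and $\iota=0$, it follows the same isolated run and has regret at least $q/2$. Its expected regret in the group is therefore at least
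$$\frac q2\Big(\frac\beta2+\frac{1-\beta}2-\mathbb E\iota\Big)=\frac q4-\frac q2\,\mathbb E\iota.$$
Each message involves one agent. Summing over agents and groups gives
$$\mathbb ER(T)\ge\frac q4(GM-2C)\ge\frac{qGM}8\ge\frac{T}{16N}\ge\frac1{32}\sqrt{M(K-1)TG}.\qquad∎$$

**Proof of Theorem 3.5.** Take
$$N=\Big\lceil\max\Big\{\frac{4C}{GM},\sqrt{\frac\tau{K-1}}\Big\}\Big\rceil.$$
Then $N\le\tau/2+1\le\tau$ and $q\le Q$. Let $U_g$ be the expected number of risky pulls in group $g$, given that it is ordinary. The expected regret in that case is $U_g/2$.

Couple the ordinary run with the run having special pair $(i,a)$, using the same seeds and earlier groups. The two runs agree until segment $i$ begins. Suppose that, in the ordinary run, agent $m$ neither sends a message nor plays $a$ during segment $i$. In the pull model, nothing else can inform it. It therefore acts identically throughout that segment in the special run, where its regret is at least $q/2$.

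Averaging over $(i,a)$, the expected regret in group $g$ is at least
$$\frac{U_g}4+\frac q4\Big(M-\frac{C_g}N-\frac{U_g}Q\Big)\ge\frac q4\Big(M-\frac{C_g}N\Big).$$
By (11) and the choice of $N$,
$$\mathbb ER(T)\ge\frac{qGM}8\ge\frac T{16N}\ge\frac1{32}\min\Big\{\frac{MTG}{4C},\ \sqrt{M(K-1)TG}\Big\}.$$

We may also give all rounds to one agent, using the construction with $M=1$ and $N=\lceil\sqrt{\tau/(K-1)}\rceil$. No other party then observes anything. The coupled runs agree until the special pair is tried, whatever messages are sent. The term $C_g/N$ disappears, and we obtain $\mathbb ER(T)\ge\sqrt{(K-1)TG}/16$. Taking the better of the two constructions proves the theorem. ∎

**Proof of Theorem 3.6.** Set
$$k=\Big\lceil\frac{400\rho^2(K-1)}M\Big\rceil,\qquad\epsilon=\rho\sqrt{\frac{K-1}{Mk}},\qquad N=\big\lceil\sqrt{\tau/k}\,\big\rceil.$$
Then $k\le K-1$, $\epsilon\le1/20$, and $\sqrt{\tau k}/4\le q\le Nk$.

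The context now also lists a set of *open* risky arms. An open arm has a Bernoulli reward with mean $1/2+\epsilon$ at the special pair, and mean $p=1/2-\epsilon$ elsewhere. Closed arms pay zero. At the start of a segment, all risky arms are open to every agent. The adversary closes an arm for an agent once that agent has pulled it. After an agent has pulled $k$ open arms, all risky arms are closed to it for the rest of the segment.

*Step 1: the messages in a segment carry little information.* We use the product structure of transcripts and a contraction of information, as in distributed estimation [21, 22].

Fix a group and a segment $i$. Condition on the seeds and on the history before the segment. These have the same law whether the group is ordinary or has special pair $(i,a)$. Denote the two conditional laws by $\mathbb P_0$ and $\mathbb P_a$.

Let $Y_{m,a}$ be the reward that agent $m$ would obtain from the open arm $a$. These variables are independent. Let $Y_m=(Y_{m,a})_a$, and let $\Pi$ be the transcript of the segment, including the times and endpoints of its messages. Each agent's behavior depends only on $Y_m$ and the messages it receives. Thus the event $\{\Pi=\pi\}$ has the form $\bigcap_m\{Y_m\in\mathcal Y_m(\pi)\}$.

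The likelihood ratio of $Y_{m,a}$ is $1+\lambda(Y_{m,a}-p)$, where $\lambda=2\epsilon/(p(1-p))\le9\epsilon$. It lies in $[9/11,11/9]$. With $\mu_{m,a}(\pi)=\mathbb P_0(Y_{m,a}=1\mid\Pi=\pi)$, the product structure gives
$$\frac{\mathbb P_a(\Pi=\pi)}{\mathbb P_0(\Pi=\pi)}=\prod_m\big(1+\lambda(\mu_{m,a}(\pi)-p)\big).$$
We have $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, and $\mathbb E_0\mu_{m,a}=p$. Together with Pinsker's inequality, these imply
$$\mathrm{KL}(\mathbb P_0^\Pi\,\|\,\mathbb P_a^\Pi)\le\lambda^2\sum_m\mathbb E_0(\mu_{m,a}-p)^2\le\frac{\lambda^2}2\sum_mI_0(Y_{m,a};\Pi),$$
where $I_0$ is mutual information under $\mathbb P_0$. By independence, $\sum_{m,a}I_0(Y_{m,a};\Pi)$ is at most the entropy $\mathrm{Ent}_0(\Pi)$. Let $d_a=\mathrm{TV}(\mathbb P_0^\Pi,\mathbb P_a^\Pi)$. A second use of Pinsker's inequality gives
$$\frac1{K-1}\sum_ad_a^2\le\frac{21\epsilon^2}{K-1}\,\mathrm{Ent}_0(\Pi). \tag{12}$$

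For each message sent by an agent, record the round, the sender, and the at most $k$ Bernoulli rewards that the sender has seen in the segment. The transcript can be reconstructed from this ordered list by simulating the protocol. Each entry has at most $TM2^{k+1}$ possible values. Encoding the list with continuation bits shows that
$$\mathrm{Ent}_0(\Pi)\le\log2+k\log(8MT)\,\mathbb E_0[\text{number of messages in the segment}].$$

Now average (12) over the conditioning, the segments and the groups. By (11) and $\epsilon^2k=\rho^2(K-1)/M$, the average of $d_a^2$ is at most
$$\frac18+\frac{42\rho^2C\log(8MT)}{MGN}.$$
Since $k\le400\rho^2(M+K)/M$, we have
$$MGN\ge\sqrt{MGT/k}\ge\frac M{20\rho}\sqrt{\frac{TG}{M+K}}.$$
For a small enough constant $c$, the assumed budget therefore makes the average of $d_a^2$ at most $1/4$. Hence the average of $d_a$ is at most $1/2$.

*Step 2: agents miss the special arm.* Return to the conditioning in Step 1. Let $B_{m,a}$ be the event that, during the segment, agent $m$ never pulls $a$ and pulls fewer than $k$ open arms. Under $\mathbb P_a$, this event costs the agent at least $q\epsilon$, because arm $a$ stays open in all its $q$ rounds.

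Let $U$ be the $\mathbb P_0$-expected number of pulls of open arms in the segment. Under $\mathbb P_0$, the expected regret of the segment is at least $\epsilon U$. A union bound and Markov's inequality give
$$\frac1{K-1}\sum_{a,m}\mathbb P_0(B_{m,a})\ge M-\frac U{K-1}-\frac Uk\ge M-\frac{2U}k.$$

The event $B_{m,a}$ is determined by $(\Pi,Y_m)$. By the product structure, the conditional law of $Y_m$ given $\Pi$ under $\mathbb P_a$ has density at least $(9/11)^2\ge1/2$ with respect to its counterpart under $\mathbb P_0$. Hence
$$\mathbb P_a(B_{m,a})\ge\tfrac12\,\mathbb E_a\big[\mathbb P_0(B_{m,a}\mid\Pi)\big]\ge\tfrac12\big(\mathbb P_0(B_{m,a})-d_a\big).$$

The group is ordinary with probability $1/2$, and its special pair lies in this segment with probability $1/(2N)$. Writing $\bar d$ for the mean of $d_a$ over $a$, the segment contributes at least
$$\frac{\epsilon U}2+\frac{q\epsilon}{4N}\Big(M-\frac{2U}k-M\bar d\Big)\ge\frac{q\epsilon M}{4N}(1-\bar d),$$
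where we used $q\le Nk$. Average over the conditioning, sum over the $GN$ segments, and apply Step 1. We obtain
$$\mathbb ER(T)\ge\frac{GMq\epsilon}8\ge\frac{GM\epsilon\sqrt{\tau k}}{32}=\frac\rho{32}\sqrt{(K-1)TG}.\qquad∎$$

## Appendix B Pseudocodes

All parties start with the uniform distribution $w$.

**Algorithm 1: one epoch of Scout.**

1. Each agent $m$ draws $J_m$. Set $S_0=S_1=\dots=S_M=\emptyset$.
2. In round $t$, agent $m=m_t$ plays from (1) with $u=2^{J_m}$ and adds $t$ to $S_m$.
3. If it has $\lceil n_0/(M2^{J_m})\rceil$ unsent rounds, it uploads them, and the server adds them to $S_0$. If $S_m$ is not quiet, the agent sends an alarm.
4. If there is no alarm, $S_0$ is quiet and $|S_0|<n_0$, return to step 2.
5. Otherwise, the server collects the set $A$ of all rounds in the epoch and broadcasts $w\leftarrow w^A$.

**Algorithm 2: one epoch of Express.**

1. Set $S=\tilde S=\emptyset$. Every agent starts a new block.
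2. In round $t$, agent $m_t$ draws $a_t\sim p^1$, marks the round with probability $\min\{1,p_0/p^1(a_t)\}$, and then observes $y_t$.
3. A marked round is sent to the server and added to $\tilde S$. A completed block of $b$ rounds is sent and added to $S$.
4. If both sets are quiet, return to step 2.
5. Otherwise, the server collects the set $A$ of all rounds in the epoch and broadcasts $w\leftarrow w^A$.

**Algorithm 3: Poll.** The server starts with $S=\emptyset$.

1. In round $t$, agent $m_t$ plays from $p^1$, computed from its last download.
2. On completing a block of $b$ rounds, it sends the block and the version number of its distribution.
3. If that version is current, the server adds the block to $S$. If $S$ is not quiet, the server sets $w\leftarrow w^S$, empties $S$ and increments the version number.
4. The server replies with $w$ and its version number.
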